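# A Convexity Barrier for Split-Free Certification of Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds on a joint policy–nuisance space certify the value of a treatment rule without sample splitting. We determine how far such bounds can be improved. For every prior, loss and learning rate, the optimized bound is a quasi-convex function of the empirical distribution, and this property alone obstructs covariate adjustment. With binary rewards and many covariate strata, we find the exact power envelope of quasi-convex lower confidence bounds. It is attained by the Wilson bound, which discards the covariates. For bounded rewards, we find the minimax gap between value and bound up to universal constants. With $J$ strata, treatment probability $\varepsilon$, noise level $\sigma$ and confidence $1-e^{-k}$, quasi-convexity adds a term of order $\min\{\sqrt k,\sigma(kJ)^{1/4}\}/\sqrt{\varepsilon n}$. An explicit split-free bound attains this rate. The loss persists as $n\to\infty$ and can cost a factor of order $1/\varepsilon$ in sample size, whereas setting aside $\sqrt n$ observations removes it. The same limits apply to variance-penalized, betting-mixture and fixed-radius distributionally robust bounds.

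## 1 Introduction

### 1.1 Background

An individualized treatment rule is easier to deploy when it comes with a lower confidence bound on its value. In a randomized trial, the main way to tighten that bound is covariate adjustment. An outcome regression is inserted into a doubly robust score, which stays unbiased and has its smallest variance when the regression is correct.

Ishikawa and Tamano (2026) observed that this unbiasedness permits a PAC-Bayes bound over policies and nuisance functions together. Their method, PROWL, needs no sample splitting, and its bound is maximized by a general Bayes posterior. They identify the variance-optimal nuisance function and suggest that better priors might reduce the conservatism of the bound.

Their penalty depends on the range of the score and is at least of order $\varepsilon^{-1}\sqrt{k/n}$. Bernstein's inequality readily replaces $\varepsilon^{-1}$ by $\varepsilon^{-1/2}$. The substantive question is whether some prior, loss or concentration inequality can go further and deliver the variance reduction for which the nuisance function was introduced.

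We show that none can once the nuisance space is rich. Our contributions are:

1. We isolate one property, quasi-convexity in the empirical distribution, shared by these refinements and by several other families of bounds.
2. We derive the exact power envelope of this class as the number of strata grows.
3. We determine its minimax gap for every number of strata.
4. We construct a split-free bound, valid at every sample size, that attains the minimax rate.

The lower bounds use only coverage and quasi-convexity, so they do not depend on how coverage was proved.

### 1.2 Related Work

Known limitations of PAC-Bayes theory concern particular hypothesis classes (Livni and Moran, 2020), the standard proof recipe (Foong et al., 2021), and the cost of selecting among hypotheses (Li and Long, 2026). The obstruction here is of another kind. It occurs for a single known policy, when all nuisance values give the same population value.

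When the distribution ranges over a whole simplex, divergence-ball and variance-penalized bounds are optimal in the exponential and subexponential confidence regimes, respectively (Van Parys et al., 2021; Bennouna and Van Parys, 2021). Both are convex in the empirical distribution. A known propensity imposes $J$ linear constraints on the distribution, and we show that convexity then has a first-order cost.

A fourth-root loss is familiar for one particular procedure, the test of Anderson and Rubin (1949) with many moment conditions (Andrews and Stock, 2007). Our upper bound is in that spirit. To our knowledge, no lower bound for the whole quasi-convex class was known. Methods outside the class include empirical likelihood with a recentered radius (Karampatziakis et al., 2020) and sequentially fitted nuisance functions (Waudby-Smith et al., 2024).

The proofs borrow averaging over the parameter (Bahadur, 1964), chi-square bounds for sign mixtures (Ingster and Suslina, 2003), the squared-cosine prior (Bickel, 1981), and Stein kernels (Stein, 1986). We also use an approximate form of the inequality of Anderson (1955). Exact versions for nonsymmetric convex sets hold under a measure condition (Fogarty, 2026) or a centering condition (Milman et al., 2026), neither of which is available in our setting.

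### 1.3 Organization of the Article

Section 2 defines the model and the class of bounds. Section 3 states the results, and Section 4 discusses their scope. Appendix A collects auxiliary statements, and Appendix B contains all proofs.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies of $Z=(X,A,R)$, where $X\in\{1,\dots,J\}$, $A\in\{-1,1\}$ and $R\in[0,1]$. Write $D=\mathbf 1\{A=1\}$, and let $\mathbb P_n$ be the empirical distribution.

**Assumption 1 (Randomized trial).** For a known $\varepsilon\in(0,1/2]$, we have $P(A=1\mid X)=\varepsilon$. The reward is observed without error and equals zero under control.

Let $\mathcal P$ be the set of such laws. It is a submodel of the PROWL setting with reward uncertainty $U\equiv0$. Treating everyone is optimal and has value
$$V(P)=\mathbb E_P[DR]/\varepsilon .$$
A lower confidence bound for any learned rule, deterministic or randomized, is therefore also one for $V(P)$. Hence our impossibility results apply to every policy class. Our upper bounds never use control rewards.

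Let $\mu_j$ and $\sigma_j^2$ be the mean and variance of the treated reward in stratum $j$. For a nuisance value $\alpha\in\mathbb R^J$, the score
$$\Gamma^\alpha(Z)=\alpha_X+D(R-\alpha_X)/\varepsilon$$
has mean $V(P)$. The variance of $\Gamma^\mu$, and the asymptotic variance of the unadjusted mean of the treated rewards, are
$$\sigma_{\rm eff}^2=\operatorname{Var}(\mu_X)+\frac{\mathbb E\sigma_X^2}{\varepsilon},
\qquad
\sigma_{\rm un}^2=\frac{\operatorname{Var}(\mu_X)+\mathbb E\sigma_X^2}{\varepsilon}.$$

A *bound* is a sequence $L=(L_n)$ of extended-real statistics. It is *valid* if $P\{L_n>V(P)\}\le\delta$ for all $n$ and all $P\in\mathcal P$. We write $k=\log(1/\delta)$ and $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

### 2.2 Quasi-Convex Bounds

A bound is *quasi-convex* if $L_n$ depends only on $\mathbb P_n$ and
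$$L_n(M)\le\max_i L_n(M_i)$$
whenever $M,M_1,\dots,M_r$ are empirical distributions of samples of size $n$ and $M$ is a convex combination of the $M_i$. No regularity in $n$ is required.

**Proposition 1 (Examples).** The following bounds, and all suprema of them, are quasi-convex. Their ingredients may depend on $(n,J,\varepsilon,\delta)$ but not on the sample.

1. $\phi(\mathbb P_nf)$, where $f$ is a real function and $\phi$ is monotone.
2. $\mathbb P_nf-\sqrt{S(\mathbb P_n)}$, where $S$ is nonnegative and concave, such as a posterior average of empirical variances.
3. $\inf\{v:\int\prod_{i\le n}e_{\theta,v}(Z_i)\,\Pi_0(d\theta)\le1/\delta\}$, where $e_{\theta,v}>0$ is nonincreasing in $v$.
4. $\inf\{V(P):P\in\mathcal P,\ \mathsf D(\mathbb P_n,P)\le r\}$, where $\mathsf D$ is jointly convex.

The proof is in Appendix B.1. For a fixed posterior and temperature, both bounds of Ishikawa and Tamano (2026) have the first form. Since they hold simultaneously over posteriors, their supremum is valid and quasi-convex. The bound reported at any data-dependent posterior, including their hinge posterior, is at most this supremum. The same holds after their temperature selection. Our results therefore limit all of these procedures.

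**Remark 1 (Why adjustment conflicts with convexity).** Take two equally large strata and $\varepsilon=1/2$. In a first trial, a fraction $(1+t)/2$ of stratum 1 is treated, always successfully, and a fraction $(1-t)/2$ of stratum 2 is treated, always unsuccessfully. In a second trial the strata are exchanged. Both trials have adjusted value $1/2$. Their average is perfectly balanced and has adjusted value $(1+t)/2$, yet a quasi-convex bound cannot certify more for it than for both original trials. The proofs spread this form of Simpson's paradox over many strata, until the imbalances look like chance.

## 3 Main Results

### 3.1 Exact Power Envelope

For $\mu\in(0,1)^J$, let $P_\mu\in\mathcal P$ have uniform $X$ and Bernoulli$(\mu_j)$ treated rewards. Let $\mathcal L_J$ consist of the quasi-convex bounds satisfying
$$\limsup_{n\to\infty}P_\mu\{L_n>V(P_\mu)\}\le\delta\qquad\text{for every }\mu\in(0,1)^J.$$
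This class contains every valid quasi-convex bound.

Let $\nu$ be any distribution with a positive $C^1$ density on a compact subinterval of $(0,1)$, and let $v$ be its mean. It describes how the success probability varies across strata. Let $\Lambda_J$ be the law of $J$ independent draws from $\nu*N(0,J^{-1/8})$, conditioned to lie in $(0,1)^J$. Under $\Lambda_J$, the empirical distribution of the $\mu_j$ tends to $\nu$.

**Theorem 2 (Covariates cannot be used).** Let $\delta\in(0,1/2)$ and $\sigma_{\rm un}^2=v(1-v)/\varepsilon$. For every $h\ge0$,
$$\lim_{J\to\infty}\ \sup_{L\in\mathcal L_J}\ \limsup_{n\to\infty}\int P_\mu\Bigl\{V(P_\mu)-L_n<\frac h{\sqrt n}\Bigr\}\Lambda_J(d\mu)
=\Phi\Bigl(\frac h{\sigma_{\rm un}}-z_\delta\Bigr).$$
The limit is attained by the bound of Wilson (1927),
$$L_n^{\rm W}=\min\Bigl\{u\in[0,1]:\mathbb P_n[D(R-u)]\le z_\delta\sqrt{u(1-u)\mathbb P_n[D]/n}\Bigr\}.$$

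The proof is in Appendix B.2. The best quasi-convex bound never looks at $X$, however prognostic $X$ is. By comparison, the classical post-stratified Wald bound meets the same coverage requirement and has power $\Phi(h/\sigma_{\rm eff}-z_\delta)$. The ratio of required sample sizes, $\sigma_{\rm un}^2/\sigma_{\rm eff}^2$, approaches $1/\varepsilon$ as $\nu$ concentrates near both endpoints of $(0,1)$.

Since $n\to\infty$ first, the outcome regression can be estimated to arbitrary accuracy. The loss does not come from a shortage of data for fitting it.

### 3.2 Minimax Gap

We next fix $J$ and allow all bounded rewards. Define the asymptotic median gap by
$$\operatorname{gap}(L,P)=\inf\Bigl\{h>0:\liminf_{n\to\infty}P\{V(P)-L_n<h/\sqrt n\}\ge\tfrac12\Bigr\}.$$
Let $\mathcal P_\sigma\subset\mathcal P$ consist of the laws with $P(X=j)>0$ and $\sigma_j\le\sigma$ for every $j$. Set
$$\mathfrak G_{\rm all}=\inf_{L\text{ valid}}\ \sup_{P\in\mathcal P_\sigma}\operatorname{gap}(L,P).$$
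Define $\mathfrak G_{\rm qc}$ in the same way, with $L$ also quasi-convex. In both cases coverage is required on all of $\mathcal P$.

**Theorem 3 (Fourth-root law).** For all $J\ge2$, $\varepsilon,\sigma\in(0,1/2]$ and $\delta\in(0,1/10]$,
$$\mathfrak G_{\rm all}\asymp\sqrt k+\sigma\sqrt{\frac k\varepsilon},
\qquad
\mathfrak G_{\rm qc}\asymp\sqrt k+\sigma\sqrt{\frac k\varepsilon}+\frac{\min\{\sqrt k,\ \sigma(kJ)^{1/4}\}}{\sqrt\varepsilon}.$$
The first rate is attained by fitting the nuisance on $\lceil\sqrt n\rceil$ observations and certifying on the rest.

The proof is in Appendix B.3. The first rate is standard and serves as a benchmark. When $\sigma^2\ge\varepsilon$, the second gives three regimes.

| Number of strata | Order of $\mathfrak G_{\rm qc}/\mathfrak G_{\rm all}$ | Benefit of adjustment |
|---|---|---|
| $J\le k$ | $1$ | retained up to constants |
| $k\le J\le k/\sigma^4$ | $(J/k)^{1/4}$ | partly retained |
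| $J\ge k/\sigma^4$ | $1/\sigma$ | lost up to constants |

At $\sigma^2=\varepsilon$, the last row amounts to a factor of order $1/\varepsilon$ in sample size.

### 3.3 A Rate-Optimal Split-Free Bound

Put $k'=\log(3/\delta)$, $\ell_n=1+\log n$, and
$$\rho_n=\frac{\ell_n^2(\sqrt{2J+1}+\sqrt{k'})}{\varepsilon\sqrt n},
\qquad
q_n=\sqrt{J+1}+\sqrt{2k'\bigl(1+2n^{-1/4}\sqrt{J+1}\bigr)}+3k'n^{-1/4}.$$
With $\hat S(\alpha)=\mathbb P_n[D(R-\alpha_X)^2]/\varepsilon$, define
$$L_n^\star=\max_{\|\alpha\|_\infty\le\log n}\Biggl\{\mathbb P_n\Gamma^\alpha-q_n\sqrt{\frac{(1-\varepsilon)\{\hat S(\alpha)+2\rho_n\}}{\varepsilon n}}\Biggr\}-\sqrt{\frac{k'}{2n}}.$$

**Proposition 4 (Attainment).** The bound $L^\star$ is valid and quasi-convex. Under the conditions of Theorem 3, every $P\in\mathcal P_\sigma$ satisfies
$$\operatorname{gap}(L^\star,P)\lesssim\sqrt k+\frac{\sigma\{\sqrt k+(kJ)^{1/4}\}}{\sqrt\varepsilon}.$$

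The proof is in Appendix B.4. The bound does not require knowledge of $\sigma$ and is computed by concave maximization. At the true regression its penalty grows like $\sqrt J$. Maximizing over $\alpha$ deliberately fits the chance imbalances, which recovers all but order $J^{1/4}$ of that penalty.

## 4 Discussion

Linearity of the empirical value makes the PROWL posterior an exact general Bayes update. It also makes the optimized bound convex, and so prevents it from benefiting from a rich nuisance space. No data-independent prior, divergence or additive loss repairs this. Any model with an infinite covariate space and unrestricted outcome regression contains our examples for every $J$.

The theorems do not rule out every split-free method. They show that an efficient one must give up quasi-convexity. Recentered empirical likelihood and data-localized priors are not covered. Neither is a full-sample regression inserted without a complexity charge, although that also falls outside the PROWL coverage theorem.

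Our lower bounds concern the reported guarantee, not the regret of the selected rule. They are large-sample statements, and we have not optimized the constants in Theorem 3 or the speed of convergence in Theorem 2. The exact constant in the intermediate regime remains open.

## A Additional Theory

### A.1 Reduction to a Gaussian Problem

Fix a finite set $\mathcal Y\subset[0,1]$ containing $0$ and at least one other point. Let $\mathcal K$ be the set of tuples $\kappa=(\kappa_1,\dots,\kappa_J)$ of strictly positive probability vectors on $\mathcal Y$. It is open in its affine hull $\mathcal K^{\rm aff}$. Let $P_\kappa\in\mathcal P$ have uniform $X$ and treated reward laws $\kappa_j$.

Define the linear maps $\mu_j(\kappa)=\sum_y y\kappa_j(y)$ and $V(\kappa)=J^{-1}\sum_j\mu_j(\kappa)$. Let $s(\kappa)^2$ be the average of the variances of the $\kappa_j$. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^J$ onto the vectors with zero sum, and set
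$$T(\kappa,g,\xi)=J^{-1/2}\langle g,\mathsf P\mu(\kappa)\rangle+s(\kappa)\xi .$$
Here $g$ represents the treatment imbalances and $\xi$ the reward noise.

**Lemma 5 (Gaussian reduction).** There is a random vector $\omega$, whose law depends only on $(J,\varepsilon)$, such that every quasi-convex bound admits extended-real Borel functions $F_n(\kappa,g,\omega)$ on $\mathcal K^{\rm aff}\times\mathbb R^J\times\mathbb R^J$ with the following properties.

(a) For all $\omega$ and all real $u,t$, the set $\{(\kappa,g):V(\kappa)=u,\ F_n(\kappa,g,\omega)\le t\}$ is convex.

(b) Let $\Lambda$ have a Lebesgue density on $\mathcal K$. Let $\kappa\sim\Lambda$, $g\sim N(0,I_J)$, $\xi\sim N(0,1)$ and $\omega$ be independent. For every real $t$, as $n\to\infty$,
$$\int P_\kappa\bigl\{\sqrt{\varepsilon n}\,(L_n-V(\kappa))>t\bigr\}\Lambda(d\kappa)-\Pr\{F_n(\kappa,g,\omega)+T(\kappa,g,\xi)>t\}\to0 .$$

The proof is in Appendix B.5. We usually suppress $\omega$. If $L$ has asymptotic coverage at every $P_\kappa$, part (b) and the reverse Fatou lemma give
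$$\limsup_{n\to\infty}\Pr\{F_n(\kappa,g)+T(\kappa,g,\xi)>0\}\le\delta\qquad\text{for every such }\Lambda. \tag{1}$$

### A.2 Comparison Inequalities

**Lemma 6 (Approximate Anderson inequality).** Let $G\sim N(m,I)$ and $G'\sim N(0,S)$ be independent. Every convex Borel set $C$ satisfies
$$\Pr(G\notin C)\le\Pr(G+G'\notin C)+\|S\|_{\rm op}/2 .$$

**Lemma 7 (Change of measure).** Let $\delta\le1/10$. If $1+\chi^2(Q_n'\|Q_n)\le e^{k/20}$ and $\limsup_nQ_n(E_n)\le\delta$, then $\limsup_nQ_n'(E_n)\le0.22$.

Both are proved in Appendix B.6. The error in Lemma 6 does not depend on the dimension, which is what makes Theorem 2 exact.

### A.3 Cited Tools

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Pinsker, we use four published results.

- **Ranga Rao (1962).** Weak convergence to a nondegenerate Gaussian law in finite dimension is uniform over convex Borel sets.
- **Prékopa (1973).** A convolution of log-concave functions is log-concave.
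- **Klein and Rio (2005, Theorem 1.1).** Let $W=\sup_f\sum_if_i(Y_i)$ over a countable class, with independent $Y_i$, $\mathbb Ef_i(Y_i)=0$, $|f_i|\le b$ and $\sum_i\operatorname{Var}f_i(Y_i)\le1$. Then, for $x>0$,
$$\Pr(W\ge\mathbb EW+x)\le\exp\{-x^2/(2+4b\,\mathbb EW+3bx)\}.$$
- **Maurer and Pontil (2009, Theorem 4).** For $N\ge2$ i.i.d. variables in an interval of length $B$, with sample mean $\bar Y$ and unbiased sample variance $\hat v$, the true mean is at least
$$\bar Y-\sqrt{2\hat v\log(2/\delta)/N}-7B\log(2/\delta)/\{3(N-1)\}$$
with probability at least $1-\delta$.

## B Proofs

### B.1 Proof of Proposition 1

In case 1, the sublevel sets are preimages of intervals under a linear map. In case 2, $\sqrt S$ is concave, so the bound is convex.

In case 3, the sets
$$C_v=\Bigl\{M:\int\exp(nM\log e_{\theta,v})\,\Pi_0(d\theta)\le1/\delta\Bigr\}$$
are convex and increase with $v$. Hence $\{L_n<u\}=\bigcup_{v<u}C_v$ is convex for every $u$.

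In case 4, $\mathcal P$ is convex and $V$ is linear. If $P_i$ is feasible for $M_i$, then a mixture of the $P_i$ is feasible for the same mixture of the $M_i$.

Finally, the defining inequality is preserved under suprema. ∎

### B.2 Proof of Theorem 2

**Attainment.** For $p\in[0,1]$, the map $u\mapsto(p-u)/\sqrt{u(1-u)}$ is nonincreasing. Thus, for $u\in[0,1]$, we have $L_n^{\rm W}\le u$ exactly when the inequality defining $L_n^{\rm W}$ holds at $u$. Its left side is linear in $\mathbb P_n$ and its right side is concave, so $L^{\rm W}$ is quasi-convex.

Under $P_\mu$, the central limit theorem gives
$$\sqrt{\varepsilon n}\,(V-L_n^{\rm W})/\sqrt{V(1-V)}\Rightarrow N(z_\delta,1).$$
Hence $L^{\rm W}\in\mathcal L_J$. Since $V(P_\mu)\to v$ in $\Lambda_J$-probability, it attains the stated limit.

For the converse, apply Lemma 5 with $\mathcal Y=\{0,1\}$ and identify $\kappa$ with $\mu\in\mathbb R^J$. Extend $s$ by $s(\mu)^2=\{J^{-1}\sum_j\mu_j(1-\mu_j)\}_+$. Below, all $o(1)$ and $o_P(1)$ terms refer to $J\to\infty$ and are uniform in $n$ and $L$.

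**Step 1: a coupled perturbation.** Let $\tau^2$ be the variance of $\nu$, and put $s_0^2=v(1-v)-\tau^2=\int x(1-x)\,\nu(dx)>0$. If $f$ is the density of $\nu$ on $[x_-,x_+]$, its Stein kernel
$$K(x)=\frac1{f(x)}\int_x^{x_+}(t-v)f(t)\,dt$$
is nonnegative and $C^1$. For $x\sim\nu$ and $\psi\in C^1$, integration by parts gives
$$\mathbb E[K(x)\psi'(x)]=\mathbb E[(x-v)\psi(x)],\qquad \mathbb EK(x)=\tau^2. \tag{2}$$

Fix $h_1$ and $\lambda$ with $h\sqrt\varepsilon<h_1<\lambda v(1-v)$, and set
$$c_0=J^{-1/8},\qquad c=J^{-1/4},\qquad a=\lambda J^{-1/4}.$$
Draw $x_1,\dots,x_J$ independently from $\nu$. Given $x$, draw independent $\mu_j\sim N(x_j,c_0)$ and $\Delta_j\sim N(0,cK(x_j))$. Take $(g,\xi,\omega)$ independent of these, and define
$$\mu'=\mu+\Delta,\qquad g'=g+a\Delta,\qquad \xi'=\xi+\lambda s_0 .$$
By a Gaussian tail bound, $\mu$ and $\mu'$ lie in $(0,1)^J$ with probability $1-o(1)$. So Lemma 5(b) and (1) apply to their laws up to an error $o(1)$.

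Let $u=J^{-1/2}(x-v\mathbf 1)$ and $Y=\langle g,u\rangle+s_0\xi$. Both $|J^{-1/2}\mathsf P\mu-u|$ and $|J^{-1/2}\mathsf P\mu'-u|$ are $o_P(1)$, while $s(\mu)$ and $s(\mu')$ tend to $s_0$ in probability. Moreover,
$$\frac a{\sqrt J}\langle\Delta,\mathsf P\mu'\rangle
=\frac a{\sqrt J}\langle\Delta,\mathsf P\mu\rangle+\lambda\frac{|\mathsf P\Delta|^2}{cJ}
=\lambda\tau^2+o_P(1),$$
because the first summand is centered with variance $O(a^2c)$. Therefore
$$T(\mu,g,\xi)=Y+o_P(1),\qquad T(\mu',g',\xi')=Y+\lambda v(1-v)+o_P(1). \tag{3}$$

**Step 2: convexity.** Condition on $(x,\omega,Y,V(\mu))$. The pair $(\mathsf P\mu,g)$ is then Gaussian on $\mathbf 1^\perp\times\mathbb R^J$, with covariance
$$c_0I\ \oplus\ \Bigl(I-\frac{uu^\top}{|u|^2+s_0^2}\Bigr).$$
Since $|u|\le1$, the eigenvalues of the second block are at least $s_0^2/(1+s_0^2)$. The perturbation $(\mathsf P\Delta,a\Delta)$ is conditionally independent of this pair and centered Gaussian. After whitening the pair, the covariance of the perturbation has operator norm at most
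$$c\|K\|_\infty\{c_0^{-1}+a^2(1+s_0^2)/s_0^2\}=o(1).$$
Lemmas 5(a) and 6 now give
$$\Pr\{F_n(\mu,g)>-Y-h_1\}\le\Pr\{F_n(\mu+\mathsf P\Delta,g')>-Y-h_1\}+o(1).$$

Next condition instead on $(x,\Delta,g,\xi,\omega)$. The laws of $\mu+\mathsf P\Delta$ and $\mu'$ differ in total variation by at most $|\Delta-\mathsf P\Delta|/\sqrt{c_0}$, whose expectation is at most $(c\|K\|_\infty/c_0)^{1/2}=o(1)$. So $\mu'$ may replace $\mu+\mathsf P\Delta$ on the right. Together with (3) and the choice of $h_1$, this yields
$$\Pr\{F_n(\mu,g)+T(\mu,g,\xi)>-h\sqrt\varepsilon\}\le\Pr\{F_n(\mu',g')+T(\mu',g',\xi')>0\}+o(1). \tag{4}$$

**Step 3: the part of the perturbation visible from $\mu'$.** Put $m(\mu_j')=\mathbb E[\Delta_j\mid\mu_j']$. Dropping the index $j$, write $\mu'=x+r(x)\zeta$, where $r^2=c_0+cK$ and $\zeta\sim N(0,1)$ is independent of $x$.

Let $\phi$ be smooth with compact support. Gaussian integration by parts gives
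$$\mathbb E[\Delta\phi(\mu')]=c\,\mathbb E[K\phi'(\mu')],
\qquad
\mathbb E[\zeta\phi'(\mu')\mid x]=r^{-1}\mathbb E[(\zeta^2-1)\phi(\mu')\mid x].$$
Applying (2) to $x\mapsto\phi(x+r(x)\zeta)$ gives
$$\mathbb E[(x-v)\phi(\mu')]=\mathbb E[K\phi'(\mu')(1+r'\zeta)].$$
These three identities imply
$$\frac{m(\mu')}c=\mathbb E[x-v\mid\mu']-\mathbb E\Bigl[\frac{Kr'}r(\zeta^2-1)\Bigm|\mu'\Bigr].$$

The first term is bounded by one and has second moment at most $\tau^2$. The second has $L^2$ norm $o(1)$, since $|r'/r|\le c|K'|/(2c_0)$. The coordinates are independent and $a^2c^2=\lambda^2/J$. Chebyshev's and Markov's inequalities therefore give
$$a^2\sum_jm(\mu_j')^2+\lambda^2s_0^2\le\lambda^2v(1-v)+o_P(1). \tag{5}$$

**Step 4: change of measure.** Let $W_j=a\{\Delta_j-m(\mu_j')\}$, and let $\tilde W_j$ be a conditionally independent copy given $\mu_j'$. The conditional chi-square divergence of $g_j+W_j$ from $N(0,1)$ equals
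$$\mathbb E\bigl[e^{W_j\tilde W_j}-1-W_j\tilde W_j\bigm|\mu_j'\bigr]\le\tfrac12\,\mathbb E\bigl[W_j^4e^{W_j^2}\bigm|\mu_j'\bigr].$$
Here we used $e^t-1-t\le t^2e^{|t|}/2$, the bound $|W\tilde W|\le(W^2+\tilde W^2)/2$, and Cauchy–Schwarz.

The function $\psi(w)=w^4e^{w^2}$ is even and convex, so
$$\mathbb E\psi(W_j)\le\mathbb E\psi(2a\Delta_j)=O(a^4c^2)=O(J^{-3/2}).$$
Bound relative entropy by chi-square, sum over $j$, and apply Pinsker's inequality. Up to an expected total variation error $O(J^{-1/4})$, the law of $(g',\xi')$ given $(\mu',\omega)$ is then Gaussian with identity covariance and mean
$$\bigl(am(\mu_1'),\dots,am(\mu_J'),\lambda s_0\bigr).$$

Fix $\rho>\lambda\sqrt{v(1-v)}$. By (5), this mean has norm at most $\rho$ with probability $1-o(1)$. By the Neyman–Pearson lemma, such a shift raises a probability $p$ to at most $\Phi(\Phi^{-1}(p)+\rho)$, which is increasing and concave in $p$.

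Apply Jensen's inequality over $(\mu',\omega)$, and then apply (1) to the law of $\mu'$. The limit superior in $n$ of the right side of (4) is at most $\Phi(\rho-z_\delta)+o(1)$. Finally, $\lambda$ and $\rho$ can be chosen with $\rho$ arbitrarily close to $h/\sigma_{\rm un}$. Lemma 5(b) completes the proof. ∎

### B.3 Proof of Theorem 3

**Upper bounds.** Compute the treated stratum means $\hat\mu$ on the first $\lceil\sqrt n\rceil$ observations, using zero for empty cells. Apply the Maurer–Pontil bound to $\Gamma^{\hat\mu}$ on the remaining observations, with $B=2/\varepsilon$, and report zero if $n<4$. This bound is valid. On $\mathcal P_\sigma$ we have $\hat\mu\to\mu$, so its gap is $\lesssim\sigma_{\rm eff}\sqrt k\lesssim\sqrt k+\sigma\sqrt{k/\varepsilon}$.

By Bernstein's inequality, the affine bound
$$\mathbb P_n[DR]/\varepsilon-\sqrt{2k/(\varepsilon n)}-k/(3\varepsilon n)$$
is valid, and its gap is $\lesssim\sqrt{k/\varepsilon}$. Take the maximum of this bound and $L^\star$, each at level $\delta/2$. Proposition 4 then gives the upper bound on $\mathfrak G_{\rm qc}$.

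**Lower bound without convexity.** Consider two families $P_t\in\mathcal P_\sigma$, for $t\in[1/4,1/2]$.

- In the first, $P_t(X=1)=t$, the other strata share the remaining mass equally, and the treated reward is $\mathbf 1\{X=1\}$. Set $(c,\iota)=(1,1)$.
- In the second, $X$ is uniform and the treated reward is $2\sigma$ times a Bernoulli$(t)$ variable. Set $(c,\iota)=(2\sigma,\varepsilon)$.

In both, $V(P_t)=ct$ and $\chi^2(P_{1/2}\|P_t)\le6\iota(1/2-t)^2$. Take $t=1/2-\sqrt{k/(120\iota n)}$, so that $1+\chi^2\le e^{k/20}$ for the $n$-fold products. Lemma 7, applied to $\{L_n>V(P_t)\}$, gives $\operatorname{gap}(L,P_{1/2})\ge c\sqrt{k/(120\iota)}$. This proves the rate for $\mathfrak G_{\rm all}$.

**Lower bound with convexity.** Put
$$m=\lfloor J/2\rfloor,\quad N=\lceil1/\sigma\rceil,\quad b=\frac1{2N},\quad
H=\frac1{50}\min\{\sqrt k,\ b(km)^{1/4}\},\quad a=\frac H{b\sqrt m}.$$
Since $b\in[\sigma/3,\sigma/2]$, it suffices to prove $\mathfrak G_{\rm qc}\gtrsim H/\sqrt\varepsilon$. If $H<100b\sqrt k$, this follows from $\mathfrak G_{\rm qc}\ge\mathfrak G_{\rm all}$. Assume therefore that $H\ge100b\sqrt k$. Then $(m/k)^{1/4}\ge5000$ and $a\le10^{-5}$.

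*Step 1: a noisy trial as the average of two noiseless trials.* Let $\mathcal Y=\{1/2+bi:i\in\mathbb Z,\ |i|\le N\}$. Draw $I_1,\dots,I_m$ independently from
$$p(i)=N^{-1}\cos^2\{\pi i/(2N)\}\,\mathbf 1\{|i|<N\}.$$
Draw independent uniform signs $e_1,\dots,e_m$, and put $I'=I+e$.

Define reward laws $\kappa^0$ and $\kappa^1$ on the pair of strata $(2l-1,2l)$ as follows.

- Under $\kappa^0$, the means are $1/2+bI_l$ and $1/2-bI_l$. Each reward equals its mean plus or minus $b$, with equal probabilities.
- Under $\kappa^1$, the rewards are the constants $1/2+bI_l'$ and $1/2-bI_l'$.

An unpaired stratum has reward $1/2$. Thus $V(\kappa^0)=V(\kappa^1)=1/2$.

Let $\tilde\kappa$ be independent and uniform on $\mathcal K$. For $0<\eta\le\sigma^2/2$, set
$$\kappa=(1-\eta)\kappa^0+\eta\tilde\kappa,\qquad \kappa'=(1-\eta)\kappa^1+\eta\tilde\kappa .$$
Both have densities on $\mathcal K$, and $V(\kappa)=V(\kappa')$. Each $\kappa_j$ has variance at most $b^2+\eta$, so $P_\kappa\in\mathcal P_\sigma$.

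Let $\mathsf E:\mathbb R^m\to\mathbb R^J$ be the isometry placing $(y_l,-y_l)/\sqrt2$ on the $l$th pair. Let $e^\perp$ be the projection of $e$ orthogonal to $I$, so that $\mathbb E|e-e^\perp|^2\le1$. Take $(g,\xi,\omega)$ independent of everything above, and define
$$g'=g+a\mathsf Ee^\perp,\qquad T=T(\kappa,g,\xi),\qquad T'=T(\kappa',g',\xi).$$

Replacing $e$ by $-e$ reflects $(\kappa',g')$ about $(\kappa,g)$ and leaves $T$ unchanged. By Lemma 5(a), $F_n$ at one of the two reflected points is at least $F_n(\kappa,g)$. Hence
$$\Pr\{F_n(\kappa,g)+T>-H/5\}\le2\Pr\{F_n(\kappa',g')+T>-H/5\}. \tag{6}$$

*Step 2: the gain from imbalance.* At $\eta=0$, direct substitution gives
$$T'-T=\sqrt{2/J}\,ab\,|e^\perp|^2+\Bigl\{\sqrt{2/J}\,b\,\langle\mathsf Ee,g\rangle-s(\kappa^0)\xi\Bigr\}.$$
With probability at least $1-2/m$, we have $|e^\perp|^2\ge m/2$. Since $J\le3m$, the first term is then at least $H/\sqrt6>2H/5$. The term in braces is centered with variance at most $2b^2$. Thus
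$$\Pr(T'-T\le H/5)\le2/m+50b^2/H^2<0.005 .$$
The variable $T'-T$ is continuous in $\eta$. We may therefore fix $\eta>0$, independently of $n$ and $L$, such that
$$\Pr(T'-T\le H/5)\le0.01. \tag{7}$$

*Step 3: the imbalance is hard to detect.* Put $g''=g+a\mathsf Ee$. Conditioning on $(I,e)$ shows that the laws of $(\kappa',g')$ and $(\kappa',g'')$ differ in total variation by at most $a\,\mathbb E|e-e^\perp|\le a$.

Let $r_l=\mathbb E[e_l\mid I_l']$. The function $\sqrt p$ is Lipschitz with constant $\pi/(2N^{3/2})$. Summing over the support of $I_l'$ gives
$$\mathbb Er_l^2=\frac12\sum_i\frac{\{p(i-1)-p(i+1)\}^2}{p(i-1)+p(i+1)}
\le\sum_i\bigl\{\sqrt{p(i-1)}-\sqrt{p(i+1)}\bigr\}^2
\le\frac{(2N+1)\pi^2}{N^3}\le120b^2 .$$

The likelihood ratio of $(I',g'')$ with respect to $(I',g)$ factorizes over pairs. Let $\tilde e_l$ be a conditionally independent copy of $e_l$ given $I_l'$. The second moment of one factor is
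$$\mathbb E\exp(a^2e_l\tilde e_l)=\cosh a^2+\mathbb E[r_l^2]\sinh a^2\le\exp(a^4/2+120a^2b^2).$$
Consequently,
$$\log(1+\chi^2)\le\frac{H^4}{2b^4m}+120H^2\le\Bigl(\frac1{2\cdot50^4}+\frac{120}{50^2}\Bigr)k\le\frac k{20}.$$
The variable $\kappa'$ is a function of $(I',\tilde\kappa)$. So (1) for the law of $\kappa'$, together with Lemma 7, gives
$$\limsup_n\Pr\{F_n(\kappa',g')+T'>0\}\le0.22+a. \tag{8}$$

*Step 4: conclusion.* Let $\Lambda$ be the law of $\kappa$. By (6)–(8) and Lemma 5(b),
$$\limsup_n\int P_\kappa\Bigl\{V(\kappa)-L_n<\frac H{5\sqrt{\varepsilon n}}\Bigr\}\Lambda(d\kappa)\le2(0.01+0.22+a)<\frac12 .$$
By Fatou's lemma, the integrand has limit inferior below $1/2$ at some fixed $P_\kappa\in\mathcal P_\sigma$. For that law, $\operatorname{gap}(L,P_\kappa)\ge H/(5\sqrt\varepsilon)$. ∎

### B.4 Proof of Proposition 4

Quasi-convexity follows from Proposition 1.

**Validity.** Generate the sample from i.i.d. pairs $(X_i,R_i^1)$ of covariates and treated potential rewards, with independent $D_i\sim\text{Bernoulli}(\varepsilon)$. Put
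$$f_{\alpha,i}=R_i^1-\alpha_{X_i},\qquad S(\alpha)=\frac{|f_\alpha|^2}n,\qquad e_i=\frac{D_i-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad \beta=\sqrt{\frac{1-\varepsilon}\varepsilon}.$$
Then $|f_{\alpha,i}|\le\ell_n$ and $|e_i|\le\varepsilon^{-1/2}$. With squares taken coordinatewise,
$$\mathbb P_n\Gamma^\alpha=\frac1n\sum_iR_i^1+\frac\beta n\langle e,f_\alpha\rangle,
\qquad
\hat S(\alpha)=S(\alpha)+\frac\beta n\langle e,f_\alpha^2\rangle .$$

Each of the following statements holds with probability at least $1-\delta/3$. For the last two we condition on all $(X_i,R_i^1)$.

1. By Hoeffding's inequality, $n^{-1}\sum_iR_i^1\le V+\sqrt{k'/(2n)}$.

2. We have $\sup_\alpha\{S(\alpha)-\hat S(\alpha)\}\le\rho_n$. The vectors $f_\alpha^2$ lie in a subspace of dimension at most $2J+1$ and have norm at most $\ell_n^2\sqrt n$. So the expected supremum is at most $\ell_n^2\sqrt{(2J+1)/(\varepsilon n)}$. Changing one $D_i$ changes it by at most $\ell_n^2/(\varepsilon n)$, and McDiarmid's inequality applies.

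3. We have $W=\sup_\alpha\langle e,f_\alpha\rangle/\sqrt{n\{S(\alpha)+\rho_n\}}\le q_n$. The vectors $f_\alpha$ lie in a subspace of dimension at most $J+1$, so $\mathbb EW\le\sqrt{J+1}$. The summands have total variance at most one and are bounded by $\ell_n/\sqrt{\varepsilon n\rho_n}\le n^{-1/4}$. Apply the Klein–Rio inequality on a countable dense set of $\alpha$.

When all three hold, every $\alpha$ satisfies
$$\mathbb P_n\Gamma^\alpha\le V+\sqrt{k'/(2n)}+\beta q_n\sqrt{\{\hat S(\alpha)+2\rho_n\}/n}.$$
Hence $L_n^\star\le V$.

**Gap.** Fix $P\in\mathcal P_\sigma$ and let $w_j=P(X=j)$. The vector with coordinates
$$y_j=\frac{\sqrt n\,\mathbb P_n[(1-D/\varepsilon)\mathbf 1\{X=j\}]}{\beta\sqrt{w_j}}$$
converges in law to $N(0,I_J)$. For fixed $\theta>0$, choose $\alpha_j=\mu_j+\theta y_j/(|y|\sqrt{w_j})$. This choice is bounded in $n$, and it is defined and feasible with probability tending to one. It gives
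$$\mathbb P_n\Gamma^\alpha=\mathbb P_n\Gamma^\mu+\frac{\beta\theta|y|}{\sqrt n},
\qquad
\hat S(\alpha)=\mathbb E\sigma_X^2+\theta^2+o_P(1).$$

Now $\rho_n\to0$ and $q_n\to q=\sqrt{J+1}+\sqrt{2k'}$. Using $\sqrt{\sigma^2+\theta^2}\le\theta+\sigma^2/(2\theta)$, we obtain
$$\sqrt n(V-L_n^\star)\le\sqrt n(V-\mathbb P_n\Gamma^\mu)+\sqrt{k'/2}+\beta\Bigl\{\theta(q-|y|)+\frac{q\sigma^2}{2\theta}\Bigr\}+o_P(1).$$

By Chebyshev's inequality, the first term exceeds $3\sigma_{\rm eff}$ with probability at most $1/9$. In the Gaussian limit, $\mathbb E(|y|-\sqrt J)^2\le\mathbb E(|y|^2-J)^2/J=2$. So $|y|<\sqrt J-3$ has limiting probability at most $2/9$.

Outside these two events, $q-|y|\le4+\sqrt{2k'}\lesssim\sqrt k$. Taking $\theta=\sigma(q/\sqrt k)^{1/2}$ gives
$$\operatorname{gap}(L^\star,P)\lesssim\sigma_{\rm eff}+\sqrt k+\sigma\bigl(q\sqrt k/\varepsilon\bigr)^{1/2}.$$
The claim follows from $q\lesssim\sqrt J+\sqrt k$ and $\sigma_{\rm eff}\le1/2+\sigma/\sqrt\varepsilon$. ∎

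### B.5 Proof of Lemma 5

**Step 1: extension and Gaussian replacement.** The laws $P_\kappa$ live on the finitely many cells $(j,1,y)$ and $(j,-1,0)$. Extend $L_n$ to signed measures $M$ of total mass one by
$$L_n(M)=\min\Bigl\{\max_iL_n(M_i):M\in\operatorname{conv}\{M_i\}\Bigr\}.$$
The minimum runs over sets of empirical distributions of size $n$ on these cells, and $\min\emptyset=+\infty$. By quasi-convexity, this agrees with the original bound. Its sublevel sets at real levels are polytopes.

For $\kappa\in\mathcal K$, we have $\sqrt n(\mathbb P_n-P_\kappa)\Rightarrow G$, where $G$ is centered Gaussian with covariance $\operatorname{diag}(P_\kappa)-P_\kappa P_\kappa^\top$. This law is nondegenerate on the vectors with zero sum. By Ranga Rao's theorem and dominated convergence in $\kappa$, we may replace $\mathbb P_n$ by $P_\kappa+G/\sqrt n$ in part (b).

**Step 2: linear coordinates.** Put $\omega_j=G(j,-1,0)$, whose joint law does not depend on $\kappa$, and put $\beta(\omega)=-\sum_j\omega_j/\sqrt{\varepsilon J}$.

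The vector $\tilde g_j=\sqrt{J/\varepsilon}\sum_yG(j,1,y)$ has covariance $I-(\varepsilon/J)\mathbf 1\mathbf 1^\top$ and coordinate average $\beta(\omega)$. Its projection $\mathsf P\tilde g$ is uncorrelated with $\omega$. Comparing covariances, we can represent $G$ as
$$\tilde g=\mathsf Pg+\beta(\omega)\mathbf 1,\qquad G(j,1,\cdot)=\sqrt{\varepsilon/J}\,(\tilde g_j\kappa_j+\zeta_j).$$
Given $\kappa$, the variables $g\sim N(0,I_J)$, $\omega$ and $\zeta_j\sim N(0,\operatorname{diag}\kappa_j-\kappa_j\kappa_j^\top)$ are independent.

Let $t_n=\sqrt{J/(\varepsilon n)}$, and let $\mathbf e_0$ be the point mass at reward zero. Define the signed measure $M_n(\kappa,g,\omega)$ by
$$M_n(j,-1,0)=\frac{1-\varepsilon}J+\frac{\omega_j}{\sqrt n},
\qquad
M_n(j,1,\cdot)=\frac\varepsilon J(\kappa_j+t_n\tilde g_j\mathbf e_0).$$
It has total mass one and is affine in $(\kappa,g)$. Hence part (a) holds for
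$$F_n(\kappa,g,\omega)=\sqrt{\varepsilon n}\,\{L_n(M_n(\kappa,g,\omega))-V(\kappa)\}+\sqrt J\,\beta(\omega)V(\kappa).$$

**Step 3: absorbing the estimation error.** Put $B_j=\tilde g_j(\kappa_j-\mathbf e_0)+\zeta_j$ and $\hat\kappa=\kappa+t_nB$. Then $P_\kappa+G/\sqrt n=M_n(\hat\kappa,g,\omega)$, so the statistic in part (b) becomes
$$\sqrt{\varepsilon n}\,\{L_n(M_n(\hat\kappa,g,\omega))-V(\hat\kappa)\}+\sqrt J\,V(B). \tag{9}$$

Given $(g,\omega)$, the pair $(\kappa,B)$ has a Lebesgue density $p(\kappa,B)$, because each $\zeta_j$ is nondegenerate on the vectors with zero sum. The pair $(\hat\kappa,B)$ has density $p(\kappa-t_nB,B)$. This converges to $p$ in $L^1$, by continuity of translations and dominated convergence. We may therefore replace $\hat\kappa$ by $\kappa$ in (9), at a vanishing cost in total variation.

Finally,
$$\sqrt J\,V(B)=J^{-1/2}\langle g,\mathsf P\mu(\kappa)\rangle+\sqrt J\,\beta(\omega)V(\kappa)+J^{-1/2}\sum_{j,y}y\,\zeta_j(y).$$
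Given $(\kappa,g,\omega)$, the last term is $N(0,s(\kappa)^2)$. After the replacement, (9) therefore has the law of $F_n+T$. ∎

### B.6 Proofs of Lemmas 6 and 7

For Lemma 6, let $\phi(x)=\Pr(G+x\in C)$. If $C$ has Lebesgue measure zero, the claim is trivial. Otherwise $\phi$ is positive and smooth with bounded derivatives, and it is log-concave by Prékopa's theorem. Thus $\nabla^2\phi\preceq\nabla\phi\nabla\phi^\top/\phi$.

Since $\nabla\phi(x)=\mathbb E[(G-m)\mathbf 1\{G+x\in C\}]$, Cauchy–Schwarz gives $|\nabla\phi|^2\le\phi$. Consequently,
$$\frac d{dt}\mathbb E\phi(\sqrt t\,G')=\tfrac12\,\mathbb E\operatorname{tr}\{S\nabla^2\phi(\sqrt t\,G')\}\le\tfrac12\|S\|_{\rm op}.$$
Integrate over $t\in[0,1]$ and take complements.

For Lemma 7, Cauchy–Schwarz gives
$$Q_n'(E_n)\le Q_n(E_n)+\{Q_n(E_n)\,\chi^2(Q_n'\|Q_n)\}^{1/2}.$$
The limit superior is therefore at most $\delta+(\delta^{0.95}-\delta)^{1/2}$. This expression increases on $(0,1/10]$ and is below $0.22$ at $\delta=1/10$. ∎
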